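# A SHORT PROOF OF THE ADAPTIVITY OF GLOBAL WAVELET THRESHOLDING IN DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

Pensky and Vidakovic (1999) showed that thresholding whole levels of Meyer-type wavelet coefficients recovers a density in $H^\alpha$ at the rate $n^{-2\alpha/(2\alpha+2\gamma+1)}$ without knowledge of $\alpha$. The characteristic function of the known error law is assumed to decay no faster than $|\omega|^{-\gamma}$, to have no zeros and to satisfy a regularity condition. We give a short, self-contained proof, in which Talagrand's inequality is replaced by the expansion of a square. The thresholds must be scaled to the noise level, as they are in the original proof. An example shows that this scaling, which is missing from the printed statement, cannot be omitted.

*AMS subject classifications.* Primary 62G05; secondary 62G07.

*Key words and phrases.* Deconvolution, global thresholding, Meyer wavelet, Sobolev space, adaptive estimation.

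**1. Introduction.** Suppose that we observe

$$X_l=\theta_l+\varepsilon_l,\qquad l=1,\dots,n, \tag{1.1}$$

where all the variables on the right are independent, the $\theta_l$ have an unknown square integrable density $g$, and the $\varepsilon_l$ have a known density $q$. Thus $X_l$ has density $p=q*g$. We assume throughout that the Fourier transform of $q$ satisfies

$$|\tilde q(\omega)|\ge A_0(1+\omega^2)^{-\gamma/2},\qquad \omega\in\mathbf R, \tag{1.2}$$

for some $A_0,\gamma>0$. For errors of smoothness $\gamma$, the optimal order of the mean integrated squared error (MISE) over a ball of $H^\alpha$ is $n^{-2\alpha/(2\alpha+2\gamma+1)}$ [see Fan (1993) for the lower bound and its conditions]. The main result of Pensky and Vidakovic (1999), hereafter PV, is their Theorem 2. It says that a wavelet estimator which keeps or discards each resolution level as a whole attains this order for all $\alpha>0$ at once.

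For direct observations, thresholding by levels goes back to Kerkyacharian, Picard and Tribouley (1996); see Efromovich (2008) for related blockwise rules. Later work on adaptive deconvolution concerns other estimators. Comte, Rozenholc and Taupin (2006) reach the same rate by model selection, and Lounici and Nickl (2011) treat the supremum norm. Both papers, like PV, rely on Talagrand-type inequalities for empirical processes. The bounds of Bigot (2009) for termwise thresholding and of Duval and Kappus (2018) for a simple spectral cutoff lose a logarithmic factor.

We prove the theorem of PV for their own estimator, with no logarithmic loss and without quoting any concentration or higher moment inequality. The most advanced tool is the Hausdorff–Young inequality. The key step bounds the norm of a sum of vectors, path by path, by a constant plus a sum of scalars. It uses the square-root potential behind the minimax strategy of Abernethy, Bartlett, Rakhlin and Tewari (2008) for online linear optimization. The idea of deriving tail bounds from such pathwise inequalities is taken from Rakhlin and Sridharan (2015). Our contribution is the resulting short analysis of the estimator.

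The statement in PV needs one correction. Its printed threshold is $\delta_0 2^{j(\gamma+1/2)}n^{-1/2}$, where $\delta_0$ need only exceed an absolute constant. Its proof [see the lines before their (A.13)] uses instead $\delta_0\{2^j\Delta_2(j)/n\}^{1/2}$, where $\Delta_2(j)$ measures the noise at level $j$. Read literally, the printed version is false (Example 2). We prove the version used in the proof for every $\delta_0$ allowed there. We also prove the printed version whenever its threshold is at least $\{2^j\Delta_2(j)/n\}^{1/2}$.

Section 2 defines the estimator and Section 3 states the results. Section 4 treats supersmooth densities and finite series. Section 5 gives two examples, and Section 6 compares the two proofs. The proofs of the theorems and corollaries are in the Appendix.

**2. The estimator based on Meyer-type wavelets.** Write $\tilde f(\omega)=\int e^{-i\omega x}f(x)\,dx$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without a subscript refer to $\ell^2(\mathbf Z)$.

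Let $\varphi$ and $\psi$ be a real Meyer-type scaling function and wavelet [Walter (1994)]. We use two of their properties. First, for each $m$ the functions $\varphi_{m,k}(x)=2^{m/2}\varphi(2^mx-k)$ and $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$, with $j\ge m$ and $k\in\mathbf Z$, form an orthonormal basis of $L_2(\mathbf R)$. Second, $|\tilde\varphi|\le1$, $|\tilde\psi|\le1$ and

$$\operatorname{supp}\tilde\varphi\subset\{|\omega|\le 4\pi/3\},\qquad \operatorname{supp}\tilde\psi\subset\{2\pi/3\le|\omega|\le 8\pi/3\}. \tag{2.1}$$

Let $a_m=(\int g\varphi_{m,k})_{k\in\mathbf Z}$ and $b_j=(\int g\psi_{j,k})_{k\in\mathbf Z}$ be the coefficient vectors of $g$. Define real continuous functions $U_m$ and $V_j$ by

$$\tilde U_m(\omega)=\tilde\varphi(\omega)/\tilde q(-2^m\omega),\qquad \tilde V_j(\omega)=\tilde\psi(\omega)/\tilde q(-2^j\omega),$$

and put

$$Z_m(x)=\big(2^{m/2}U_m(2^mx-k)\big)_{k\in\mathbf Z},\qquad Y_j(x)=\big(2^{j/2}V_j(2^jx-k)\big)_{k\in\mathbf Z}.$$

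Fourier inversion gives $\mathbf E\,U_m(x+2^m\varepsilon_1)=\varphi(x)$ and $\mathbf E\,V_j(x+2^j\varepsilon_1)=\psi(x)$. Hence

$$\hat a_m=n^{-1}\sum_{l=1}^n Z_m(X_l),\qquad \hat b_j=n^{-1}\sum_{l=1}^n Y_j(X_l)$$

are unbiased for $a_m$ and $b_j$. The estimator of PV, with $J$ standing for their $m+r$, is

$$\hat g_n=\sum_{k}\hat a_{m,k}\varphi_{m,k}+\sum_{j=m}^{J}I\big(\|\hat b_j\|>\delta_{j,n}\big)\sum_k\hat b_{j,k}\psi_{j,k}. \tag{2.2}$$

**3. Asymptotic behavior of the estimator.** Let $\mathrm{MISE}(\hat g_n)=\mathbf E\|\hat g_n-g\|_{L_2}^2$, and let $\mathscr S_\alpha(A_\alpha)$ be the set of densities with $\int|\tilde g(\omega)|^2(1+\omega^2)^\alpha d\omega\le A_\alpha^2$. As in PV, set

$$\Delta_1(m)=\int|\tilde U_m|^2,\qquad \Delta_2(j)=\int|\tilde V_j|^2,\qquad \Delta_4(j)=\int|\tilde V_j|^4 .$$

By (1.2), $|\tilde q(2^j\omega)|^{-1}\le 9^\gamma2^{j\gamma}/A_0$ for $j\ge0$ and $|\omega|\le8\pi/3$. Since $\int|\tilde\varphi|^2=\int|\tilde\psi|^2=2\pi$, it follows that, with $A_1=\sqrt{2\pi}\,9^\gamma/A_0$,

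$$\Delta_1(j)\le A_1^22^{2j\gamma},\qquad \Delta_2(j)\le A_1^22^{2j\gamma},\qquad \Delta_4(j)\le A_1^42^{4j\gamma}. \tag{3.1}$$

To treat both forms of the threshold together, write $\delta_{j,n}=t_j2^{j/2}n^{-1/2}$ with $t_j>0$, and assume that for some constant $D$,

$$\Delta_2(j)\le t_j^2\le D\,2^{2j\gamma},\qquad \Delta_4(j)\le D\,t_j^4,\qquad m\le j\le J. \tag{3.2}$$

THEOREM 1. *Assume* (1.2) *and* (3.2), *and let* $0\le m\le J\le\log_2(2n)$. *For every square integrable density* $g$ *and every integer* $M$ *with* $m\le M\le J+1$,

$$\mathrm{MISE}(\hat g_n)\le C\exp\big(\sqrt D\,\|g\|_{L_2}\big)\,\frac{2^{M(2\gamma+1)}}{n}+12\int_{|\omega|\ge2^M}|\tilde g(\omega)|^2\,d\omega, \tag{3.3}$$

*where* $C$ *depends only on* $\gamma$, $A_0$ *and* $D$.

Balancing the two terms gives the theorem of PV.

THEOREM 2. *Assume* (1.2). *Let* $m\ge0$ *and* $J$ *be integers with* $m=o(\ln n)$ *and* $|J-(2\gamma+1)^{-1}\log_2n|\le1$. *Let* $\delta_0>0$ *be fixed, and suppose that one of the following holds:*

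(a) $\delta_{j,n}=\delta_0\{2^j\Delta_2(j)/n\}^{1/2}$, *where* $\delta_0\ge1$, *and* $\Delta_4(j)\le C_0\Delta_2^2(j)$ *for all* $j\ge0$;

(b) $\delta_{j,n}=\delta_02^{j(\gamma+1/2)}n^{-1/2}$, *where* $\delta_0^2\ge2^{-2j\gamma}\Delta_2(j)$ *for* $m\le j\le J$ (*for instance,* $\delta_0\ge A_1$).

*Then, for all* $\alpha>0$ *and* $A_\alpha>0$,

$$\sup_{g\in\mathscr S_\alpha(A_\alpha)}\mathrm{MISE}(\hat g_n)=O\big(n^{-2\alpha/(2\alpha+2\gamma+1)}\big). \tag{3.4}$$

PV take $m=(2+\varepsilon)\log_2(\ln n)$, which is covered under either rounding. They require $\delta_0\ge2\sqrt2K_2$, where $K_2$ is a constant in the form of Talagrand's inequality that they quote. This is covered by (a), because necessarily $K_2\ge1$. Indeed, apply their (A.1) to a single random sign and the two functions $\pm x$, with $T=v=H=1$. The supremum there equals $1$, so if $K_2<1$, the choice $t=1-K_2$ would give a sure event probability less than $1$.

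The idea of the proof is this. A level never costs more than a multiple of $\delta_{j,n}^2$. That is good enough unless $\|b_j\|$ is much smaller than $\delta_{j,n}$, in which case the level must be shown to survive only rarely. Now $\|Y_j(X_1)\|^2$ is at most $n\delta_{j,n}^2/\pi$, whereas the second moment of $Y_j(X_1)$ in any one direction is $O(2^{-j/2}n\delta_{j,n}^2)$. When the observations are added one at a time, only one direction matters at each step, namely that of the current sum. The factor $2^{-j/2}$ then makes the cost of wrongly kept levels summable.

**4. Supersmooth densities and finite series.** Theorem 1 also gives the extensions that PV obtain for the nonlinear estimator in their Theorems 3 and 5.

COROLLARY 1. *Let* $\varrho,\nu,A>0$. *Under the assumptions of Theorem* 2, *uniformly over densities with* $\int|\tilde g(\omega)|^2\exp(2\varrho|\omega|^\nu)\,d\omega\le A$,

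$$\mathrm{MISE}(\hat g_n)=O\Big(n^{-1}\max\{2^m,(\ln n)^{1/\nu}\}^{2\gamma+1}\Big).$$

With $m=0$ this is $O(n^{-1}(\ln n)^{(2\gamma+1)/\nu})$ for every $\nu$, the rate that Comte, Rozenholc and Taupin (2006) obtain for their estimator.

COROLLARY 2. *Suppose also that* $|\varphi(x)|+|\psi(x)|=O(x^{-2})$ *as* $|x|\to\infty$. *In* (2.2), *including the indicators, keep only the* $\hat a_{m,k}$ *with* $|k|\le K_n$ *and the* $\hat b_{j,k}$ *with* $|k|\le L_n$, *where* $K_n\ge n$ *and* $L_n\ge n^{(2\gamma+2)/(2\gamma+1)}$. *Then Theorem* 2 *and Corollary* 1 *remain true, uniformly over the densities in their classes that satisfy* $\sup_\theta|\theta|g(\theta)\le A_g$.

**5. Examples.** The following examples explain why the threshold has to depend on $q$. In both, $m$ and $J$ are as in Theorem 2, and $n$ is large enough that $m\le J$.

EXAMPLE 1. Let $g(\theta)=(1-\cos h\theta)/(\pi h\theta^2)$ with $0<h\le1$, so that $\tilde g(\omega)=(1-|\omega|/h)_+$. Any given class $\mathscr S_\alpha(A_\alpha)$ contains $g$ if $h$ is small. By (2.1), $b_J=0$. Moreover, $\tilde p(2\pi k2^J)=0$ for all integers $k\ne0$, so $2^JX_1$ is uniform modulo $1$. Therefore

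$$n\,\mathbf E\|\hat b_J\|^2=\mathbf E\|Y_J(X_1)\|^2=2^J\int_0^1\sum_kV_J^2(y-k)\,dy=\frac{2^J\Delta_2(J)}{2\pi}.$$

Level $J$ alone then gives

$$\mathrm{MISE}(\hat g_n)\ge\mathbf E\|\hat b_J\|^2-\delta_{J,n}^2=\frac{2^J}{n}\Big\{\frac{\Delta_2(J)}{2\pi}-t_J^2\Big\}. \tag{5.1}$$

EXAMPLE 2. Let $q(x)=(2\sigma)^{-1}e^{-|x|/\sigma}$ with $\sigma\ge1$. Then $\tilde q(\omega)=(1+\sigma^2\omega^2)^{-1}$, and (1.2) holds with $\gamma=2$ and $A_0=\sigma^{-2}$. By (2.1), $\Delta_2(j)\ge2\pi\sigma^42^{4j}$, so $\Delta_4/\Delta_2^2$ is bounded in view of (3.1). Thus $q$ meets the assumptions of PV.

Take the printed threshold, that is, $t_j=\delta_02^{2j}$, with any $\delta_0$. If $\sigma^2>\delta_0$, then (5.1) and $2^{5J}\ge n/32$ give

$$\mathrm{MISE}(\hat g_n)\ge(\sigma^4-\delta_0^2)/32$$

for the density of Example 1. Hence no absolute constant $\delta_0$ makes the MISE tend to zero for all admissible $q$. In the same way, (5.1) shows that (a) fails for this $q$ if $\delta_0<(2\pi)^{-1/2}$. We do not determine the best constant.

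**6. Discussion.** The proof in PV rests on the inequality of Talagrand (1994) and four further lemmas. It bounds a Rademacher average, a doubly infinite matrix of second moments and a fourth moment, and it divides the risk into seven terms. The proof below consists of a Fourier estimate (Lemma 1), an elementary recursion (Lemma 2) and a risk bound for one level (Lemma 3). It does not need the initial level $m$ to grow with $n$, and in case (b) it needs no condition on $\Delta_4/\Delta_2^2$.

The two quantities in Lemma 1 are those that PV insert into Talagrand's inequality, and only their derivation is shorter here. Nor do we claim Lemma 2 as a new kind of inequality. Bounds of this type follow from Talagrand's, and Janz (2026) gives more general ones for martingales in Hilbert space. What matters is that the lemma has a proof of a few lines and involves the second moment in a single direction. The classical Hilbert space bounds of Pinelis (1994) involve the second moment of the norm instead. That moment can be comparable to $n\delta_{j,n}^2$, so those bounds do not decay with $j$.

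## APPENDIX

We use the Hausdorff–Young inequality in the following form [Stein and Weiss (1971), Chapter V]. If $d\mu=d\omega/(2\pi)$ and $F(x)=\int e^{i\omega x}H(\omega)\,d\mu$, with $H$ bounded and compactly supported, then $\|F\|_{L_4}\le\|H\|_{L_{4/3}(\mu)}$.

LEMMA 1. *For all* $x\in\mathbf R$ *and all* $u$ *with* $\|u\|\le1$,

$$\|Y_j(x)\|^2\le2^j\Delta_2(j)/\pi,\qquad \mathbf E\langle u,Y_j(X_1)\rangle^2\le\|g\|_{L_2}\{2^j\Delta_4(j)\}^{1/2}.$$

*Likewise,* $\|Z_m(x)\|^2\le2^m\Delta_1(m)/\pi$.

PROOF. It suffices to consider finitely supported $u$. Put $F(x)=\sum_ku_kV_j(x-k)$ and $Q(\omega)=\sum_ku_ke^{-ik\omega}$. Then $\langle u,Y_j(x)\rangle=2^{j/2}F(2^jx)$ and $\tilde F=Q\tilde V_j$. By (2.1), two intervals of length $2\pi$ cover the support of $\tilde V_j$, so the integral of $|Q|^2\,d\mu$ over that support is at most $2$. By Hölder's inequality,

$$|F(x)|\le\|Q\tilde V_j\|_{L_1(\mu)}\le\{\Delta_2(j)/\pi\}^{1/2},\qquad \|F\|_{L_4}\le\|Q\tilde V_j\|_{L_{4/3}(\mu)}\le\{2\Delta_4(j)/\pi\}^{1/4}.$$

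Taking the supremum over $u$ in the first bound proves the first claim, and the same argument applies to $Z_m$. The second claim follows from

$$\int2^jF^2(2^jx)p(x)\,dx\le2^{j/2}\|F\|_{L_4}^2\|p\|_{L_2}$$

and $\|p\|_{L_2}\le\|g\|_{L_2}$. □

LEMMA 2. *Let* $\xi_1,\dots,\xi_n$ *be i.i.d. vectors in* $\ell^2(\mathbf Z)$ *with mean* $b$, *and let* $S_l=\xi_1+\dots+\xi_l$. *Suppose that* $\|\xi_1\|\le T$ *for some* $T>0$, *and that* $\mathbf E\langle u,\xi_1\rangle^2\le v$ *whenever* $\|u\|\le1$. *Then, for* $0\le\lambda\le1/T$,

$$\mathbf E\exp(\lambda\|S_n\|)\le\exp\big(\lambda T\sqrt n+n\lambda\|b\|+n\lambda^2v\big).$$

PROOF. Let $S_0=0$ and $R_l=\{\|S_l\|^2+(n-l)T^2\}^{1/2}$, so that $R_0=T\sqrt n$ and $R_n=\|S_n\|$. For $1\le l\le n$ we have $R_{l-1}>0$, and expanding $\|S_{l-1}+\xi_l\|^2$ gives $R_l^2\le R_{l-1}^2+2\langle S_{l-1},\xi_l\rangle$. Hence

$$R_l\le\frac{R_l^2+R_{l-1}^2}{2R_{l-1}}\le R_{l-1}+\langle u_l,\xi_l\rangle,\qquad u_l=S_{l-1}/R_{l-1}.$$

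The vector $u_l$ has norm at most $1$ and depends only on $\xi_1,\dots,\xi_{l-1}$. Condition on these variables and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives

$$\mathbf E\,e^{\lambda R_l}\le(1+\lambda\|b\|+\lambda^2v)\,\mathbf E\,e^{\lambda R_{l-1}}.$$

Iterating over $l$ and using $1+y\le e^y$ completes the proof. □

LEMMA 3. *Let* $\rho_j=\mathbf E\|\hat b_jI(\|\hat b_j\|>\delta_{j,n})-b_j\|^2$. *Under the assumptions of Theorem* 1, *for* $m\le j\le J$,

$$\rho_j\le3\delta_{j,n}^2, \tag{A.1}$$

$$\rho_j\le75\|b_j\|^2+4\delta_{j,n}^2\exp\big(\sqrt D\,\|g\|_{L_2}-2^{j/4}/5\big). \tag{A.2}$$

PROOF. Write $b$, $\hat b$, $\delta$ for $b_j$, $\hat b_j$, $\delta_{j,n}$, and put $s=2^{j/4}$. Recall that $n\delta^2=2^jt_j^2$. By Lemma 1, (3.2) and $\pi^{-1/2}<3/5$, the vectors $\xi_l=Y_j(X_l)$ satisfy the assumptions of Lemma 2 with

$$T=\tfrac35\sqrt n\,\delta,\qquad v=\sqrt D\,\|g\|_{L_2}\,n\delta^2/s^2 .$$

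Thresholding moves $\hat b$ by at most $\delta$, and $\mathbf E\|\hat b-b\|^2\le T^2/n$. Thus $\sqrt{\rho_j}\le\delta+3\delta/5$, which gives (A.1). If $\|b\|>\delta/5$, then (A.1) implies (A.2).

Now let $\|b\|\le\delta/5$, and take $\lambda=s/(n\delta)$. Since $s^4\le2n$, we have $\lambda T=3s/(5\sqrt n)\le1$, and Lemma 2 yields

$$\mathbf E\exp(s\|\hat b\|/\delta)\le\exp\big(3s/5+s/5+\sqrt D\,\|g\|_{L_2}\big).$$

For $y\ge1$ we have $y^2\le2e^{y-1}\le2e^{s(y-1)}$. With $y=\|\hat b\|/\delta$, this gives

$$\rho_j\le2\|b\|^2+2\,\mathbf E\|\hat b\|^2I(\|\hat b\|>\delta)\le2\|b\|^2+4\delta^2\exp\big(\sqrt D\,\|g\|_{L_2}-s/5\big).\qquad\square$$

PROOF OF THEOREM 1. By orthonormality,

$$\mathrm{MISE}(\hat g_n)=\mathbf E\|\hat a_m-a_m\|^2+\sum_{j=m}^J\rho_j+\sum_{j>J}\|b_j\|^2. \tag{A.3}$$

The first term is at most $A_1^22^{m(2\gamma+1)}/n$, by Lemma 1 and (3.1). Use (A.1) for $j<M$ and (A.2) for $j\ge M$, together with $\delta_{j,n}^2\le D2^{j(2\gamma+1)}/n$. Since $\sum_{0\le j<M}2^{j(2\gamma+1)}\le2^{M(2\gamma+1)}$ and $\sum_{j\ge0}2^{j(2\gamma+1)}\exp(-2^{j/4}/5)<\infty$, we obtain

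$$\mathrm{MISE}(\hat g_n)\le C\exp\big(\sqrt D\,\|g\|_{L_2}\big)\frac{2^{M(2\gamma+1)}}n+75\sum_{j\ge M}\|b_j\|^2 .$$

For $j\ge M$ the functions $\tilde\psi_{j,k}$ vanish on $\{|\omega|<2^M\}$. By Bessel's inequality, the last sum is therefore at most $(2\pi)^{-1}\int_{|\omega|\ge2^M}|\tilde g|^2$. Finally, $75/(2\pi)<12$. □

PROOF OF THEOREM 2. By (3.1), condition (3.2) holds with $D=\max(\delta_0^2A_1^2,C_0)$ in case (a), and with $D=\max(\delta_0^2,A_1^4/\delta_0^4)$ in case (b). For $g\in\mathscr S_\alpha(A_\alpha)$ we have $\|g\|_{L_2}\le A_\alpha$, and the integral in (3.3) is at most $A_\alpha^22^{-2M\alpha}$. Take $M=\lfloor(2\alpha+2\gamma+1)^{-1}\log_2n\rfloor$, which lies between $m$ and $J$ for large $n$. Then (3.3) gives (3.4). □

PROOF OF COROLLARY 1. Let $M$ be the least integer $\ge m$ with $2\varrho2^{M\nu}\ge\ln n$. Then $2^M=O(\max\{2^m,(\ln n)^{1/\nu}\})$, so $M\le J$ for large $n$. In (3.3), the integral is at most $A/n$ and $\|g\|_{L_2}^2\le A$. □

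PROOF OF COROLLARY 2. Deleting coordinates of $Y_j$ and $Z_m$ preserves the bounds of Lemma 1, and hence Lemma 3. So (3.3) holds once the sum of squares of the deleted true coefficients is added to its right side. We bound this sum as PV do. From $|k|\le|2^j\theta-k|+2^j|\theta|$ we get

$$|k\,b_{j,k}|\le2^{j/2}\Big\{\sup_x|x\psi(x)|+A_g\|\psi\|_{L_1}\Big\},$$

and similarly for $a_{m,k}$. The added term is therefore $O(2^m/K_n+2^J/L_n)=O(2^m/n)$, which is at most of the order of the first term of (3.3). □
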